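# Implicit Trajectory Planning over Networks: Exact Tracking by Lipschitz Controllers Can Require Exponential Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Simpson-Porco and Mallada steer a feedback-linearizable system with $m$ outputs and largest relative degree $k$ to the minimizer of a time-varying strongly convex objective. Their closed loop is an optimization algorithm of order $mk$. We determine how high the order must be for a team of $N$ robots that exchange states with their neighbors. One term of the objective, which may couple all the robots, is known to a single robot. The other is known to all, with $q\ge k$ time derivatives. Let $\ell$ be the largest sum of a robot's relative degree and its distance from the informed robot, and let $p=\lceil \ell/q\rceil$. We consider time-invariant, locally Lipschitz controllers with bounded states, and objectives whose available derivatives are locally bounded, uniformly in time. The least order that gives zero asymptotic error is then $\binom{m+p}{p}$, up to a factor polynomial in $N$ and $\ell$. For a line of scalar integrators with $q=1$ it is $\Theta(4^N/\sqrt N)$, whereas the centralized order is $N$.

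## I. Introduction

Time-varying optimization allows a robot to plan and execute its motion in a single feedback loop. In [1], the target trajectory is the minimizer of a strongly convex objective, and feedback makes the gradient obey a stable linear differential equation. With $m$ outputs of relative degree at most $k$, the closed loop has $mk$ states and uses $k$ time derivatives of the gradient. The law is smooth, needs no time-scale separation, and drives the error to zero. It was extended to flat systems and constraints in [2].

Multi-robot planning is one of the motivations of [1], whose two-robot example adds a coupling penalty to a tracking cost. The law is centralized, however. Suppose that only one robot knows the penalty and that robots read only their neighbors' states. The informed robot can solve the whole problem, so one might expect a few extra copies of the plan to suffice.

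We show that they do not. For time-invariant, locally Lipschitz controllers with bounded states, the team's state must encode a homogeneous Taylor polynomial associated with the penalty. Its degree grows with the depth of the network and falls with the number of available time derivatives. The bound holds even for a static penalty, provided the penalty may couple all the robots. For objectives with bounded derivatives, we give a smooth controller that attains the bound up to a polynomial factor. On a line, with the $k$ time derivatives used in [1], the minimal order is exponential in the number of robots.

Earlier distributed methods build on prediction-correction flows such as those in [3]. They obtain zero error through signum terms or shrinking boundary layers [4], [5], or accept a residual error [6]. Exact dynamic consensus uses higher-order sliding modes [7]. Our lower bound gives a price for insisting on both Lipschitz dynamics and zero error. The internal model principle of [8] also constrains exact algorithms, but through the generator of the time variation. Here the cost comes from spatial derivatives of a static term.

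Our communication model is a nonlinear form of network realizability [9], [10]. Dimension counts for smooth messages go back to Abelson [11] and Luo and Tsitsiklis [12]. In their static setting our problem needs only $m$ numbers, since the informed robot can send the minimizer. We combine such a count with a continuous-time version of the one-hop-per-round argument of [13]. Our controller sends a prediction together with sensitivities, as in [14], and grades them by weights, as in nilpotent approximation [15].

Section II collects preliminaries. Section III states the problem and gives two motivating examples. Section IV contains the lower bound and the control law, and Section V evaluates the bounds. Proofs are in the Appendix.

*Notation:* Vectors carry the Euclidean norm and matrices the induced norm. Gradients and Hessians are taken in the space variable. We write $b^{[q]}=(b,\dot b,\dots,b^{(q)})$. A multi-index $\gamma$ has length $|\gamma|$, and $e_\nu$ is the $\nu$-th unit multi-index.

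## II. Preliminaries

### A. Feedback Linearized Teams

There are $N\ge2$ robots, each with an output $y_i\in\mathbb R^{m/N}$, and $y=(y_1,\dots,y_N)\in\mathbb R^m$. We assume that a globally defined linearizing feedback [16] has already been applied, so that

$$y_i^{(r_i)}=v_i,\qquad x_i=(y_i,\dots,y_i^{(r_i-1)}),\qquad r_i\ge1. \tag{1}$$

The robots communicate over a fixed directed graph. The set $\mathcal N_i$ consists of $i$ and its in-neighbors. The distance $d_i$ from robot 1 to robot $i$ is assumed finite. We fix an integer $q\ge k:=\max_i r_i$ and define

$$\ell=\max_i\,(r_i+d_i),\qquad p=\lceil \ell/q\rceil. \tag{2}$$

Then $q(p-1)\le\ell-1$. Also $p\le N$, because $\ell\le q+N-1\le qN$.

### B. Legendre Transform

Let $\varphi:\mathbb R^m\to\mathbb R$ be smooth with $\frac12 I\preceq\nabla^2\varphi\preceq\frac32 I$. Its transform $\varphi^*(y)=\max_b\{b^Ty-\varphi(b)\}$ is smooth, and

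$$\nabla\varphi^*=(\nabla\varphi)^{-1},\qquad \tfrac23 I\preceq\nabla^2\varphi^*\preceq 2I.$$

If $\varphi$ depends smoothly on a parameter, so does $\varphi^*$, by the implicit function theorem.

## III. Problem Statement

The target trajectory is

$$y^*(t)=\arg\min_{y\in\mathbb R^m} f_0(y,t),\qquad f_0=f_c+f_1.$$

The *common term* $f_c$ is known to all robots. The *private term* $f_1$ is known only to robot 1.

**Assumption 1** (Objective Function). Both terms are $C^\infty$, and $\nabla^2f_0\succeq I$. For every ball $\mathcal B\subset\mathbb R^m$, the following functions are bounded on $\mathcal B\times\mathbb R_+$:

- $\nabla f_1$ and each of its partial derivatives;
- $\nabla f_c$ and each of its partial derivatives with at most $q$ differentiations in $t$.

The robots need not know these bounds.

**Definition 1** (Networked Controller). Robot $i$ has a finite-dimensional controller state $\xi_i$. With $z_i=(x_i,\xi_i)$ and $\omega_i=((z_j)_{j\in\mathcal N_i},y)$, it runs

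$$\dot\xi_i=F_i(\omega_i,\mu_i),\qquad v_i=U_i(\omega_i,\mu_i). \tag{3}$$

Here $\mu_i$ is a fixed finite list of the functions in Assumption 1, taken from the terms known to robot $i$. They are evaluated at the current time, at query points that are functions of $\omega_i$. The maps $F_i$, $U_i$ and the query maps are globally defined and locally Lipschitz. The controller is *smooth* if they are $C^\infty$. Its *order* $n$ is the dimension of the closed-loop state $z=(z_1,\dots,z_N)$.

Messages are thus states, so nothing is relayed instantaneously. We let every robot see all of $y$ only to strengthen the lower bound. Our controller does not use this information.

**Problem 1** (Minimal Order). Call a networked controller *exact* if, for every objective satisfying Assumption 1 and every initial state, $z$ is bounded and $y(t)-y^*(t)\to0$. Find the least order $n^*$ of an exact controller.

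Two informal examples explain the role of $q$.

### A. Example #1: Sending the Plan

Consider a line of integrators with robot 1 at one end and $q\ge N$. Robot 1 computes a plan $\bar y(t)$ and its first $N$ derivatives. A robot that knows a signal $S$ and its derivative can copy $S$ into a state through $\dot X=\dot S+(S-X)$. Each hop uses up one derivative, so the last robot still receives $\bar y$ and $\dot{\bar y}$. This takes $O(N^2m)$ states.

### B. Example #2: Three Integrators

Now take three scalar integrators on a line, with $q=1$. Suppose that the minimizer is $y^*=b+\nabla\theta(b)$, where $b(t)$ is a commonly observed target and $\theta$ is a private cubic form. The target rests at the origin and then leaves at time $0$ with velocity $u$. Robot 3 must follow

$$y_3^*(t)=tu_3+t^2\,\partial_3\theta(u).$$

Anything that robot 1 computes after time $0$ passes through three integrations before it reaches $y_3$, so its effect is $O(t^3)$. The number $\partial_3\theta(u)$ must therefore be available from the state at time $0$. Since $u$ was not known in advance, that state must encode the whole quadratic form $\partial_3\theta$.

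## IV. The Order of Implicit Trajectory Planning over Networks

Section IV-A turns the second example into a lower bound. Section IV-B extends the first example to every $q\ge k$. Section IV-C combines the two.

### A. Lower Bound

Fix a robot $i_*$ with $r_{i_*}+d_{i_*}=\ell$. Let $\Theta$ be the span of the monomials of degree $p$ on $\mathbb R^m$ that contain at least one coordinate of block $i_*$. Give it the norm $\|\theta\|=\max_{\|u\|\le1}\|\nabla\theta(u)\|$. Its dimension is

$$M=\binom{m+p-1}{p}-\binom{m-m/N+p-1}{p}. \tag{4}$$

Choose a smooth, compactly supported $\chi$ that equals $1$ near the closed unit ball. Let $\Theta_0\subset\Theta$ be a closed ball of positive radius about $0$ on which $\|\nabla^2(\chi\theta)\|\le\frac12$ everywhere. For $\theta\in\Theta_0$, put $\varphi_\theta(b)=\frac12\|b\|^2+\chi(b)\theta(b)$.

A *pulse* is a smooth $\beta:[0,1]\to\mathbb R^m$ with support in $(0,1)$ and $\|\beta^{(j)}\|\le1$ for $0\le j\le q$. A *train* $b:\mathbb R_+\to\mathbb R^m$ is an infinite concatenation of pulses. Our hard objectives are

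$$f_c(y,t)=\|y-b(t)\|^2,\qquad f_1(y)=2\varphi_\theta^*(y)-\|y\|^2. \tag{5}$$

As in the two-robot example of [1], this is a tracking cost plus a static coupling term. By Section II-B, $\frac43I\preceq\nabla^2f_0\preceq4I$, Assumption 1 holds, and

$$y^*(t)=b(t)+\nabla\theta(b(t)). \tag{6}$$

On these objectives, the closed loop takes the form

$$\dot z_i=G_i(\omega_i,b^{[q]},\theta), \tag{7}$$

where each $G_i$ is locally Lipschitz and only $G_1$ depends on $\theta$. The proofs use only this form, so robot 1 could be given $\theta$ outright.

For $R\ge1$, let $L_R\ge1$ be a constant such that

$$\|G_i-G_i'\|\le L_R\Big(\max_{j\in\mathcal N_i}\|z_j-z_j'\|+\|y-y'\|+\mathbf 1_{i=1}\|\theta-\theta'\|\Big) \tag{8}$$

for all $i$, all $\|z\|,\|z'\|\le R$ and all $\theta,\theta'\in\Theta_0$. Here $G_i'=G_i(\omega_i',b^{[q]},\theta')$, with the same $b^{[q]}$, whose entries have norm at most $1$.

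**Lemma 1** (Delayed Influence). *Let $z,z'$ solve (7) on $[0,\tau]$ with parameters $\theta,\theta'$ and the same pulse, and let both stay in the ball of radius $R$. Write $\|\cdot\|_\tau$ for the supremum norm on $[0,\tau]$. If $h:=L_R\tau\le\frac12$, then*

$$\|y_{i_*}-y'_{i_*}\|_\tau\le2\|z(0)-z'(0)\|+2h\|y-y'\|_\tau+2h^\ell\|\theta-\theta'\|.$$

*Proof:* See Appendix A.

We now choose pulses that reveal $\theta$ before its direct influence arrives. Write $\nabla_{i_*}$ for the gradient in block $i_*$. The map $\theta\mapsto\nabla_{i_*}\theta$ is injective on the finite-dimensional space $\Theta$. Hence there are a finite subset $\mathcal U$ of the unit ball and $c_0\in(0,1]$ such that

$$\max_{u\in\mathcal U}\|\nabla_{i_*}\theta(u)\|\ge c_0\|\theta\|\qquad\text{for all }\theta\in\Theta. \tag{9}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ with support in $(0,1)$ and maximum $1$. Choose $\kappa\in(0,1]$ with $\kappa|\psi^{(j)}|\le1$ for $j\le q$, and put $c_1=c_0\kappa^{p-1}/8$. The *test pulses* for the radius $R$ are

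$$\beta_u(t)=\kappa\tau^q\,\psi(t/\tau)\,u,\qquad u\in\mathcal U,\qquad \tau=c_1L_R^{-\ell}. \tag{10}$$

A state $\zeta$ is *$(R,\varepsilon)$-ready* for $\theta$ if, under each test pulse, the solution starting at $\zeta$ satisfies $\|z\|\le R$ and $\|y-y^*\|\le\varepsilon$ on $[0,1]$.

**Lemma 2** (Ready States Determine the Private Term). *If $\zeta$ and $\zeta'$ are $(R,\varepsilon)$-ready for $\theta$ and $\theta'$ respectively, then*

$$\|\theta-\theta'\|\le c_1^{-\ell}L_R^{\ell^2}\big(\|\zeta-\zeta'\|+\varepsilon\big).$$

*Proof:* See Appendix B.

**Theorem 3** (Lower Bound on the Order). *Consider a networked controller of order $n<M$ and the objectives (5).*

*(i) For almost every $\theta\in\Theta_0$ and every initial state, there is a train for which $z$ is unbounded or $y-y^*$ does not tend to zero.*

*(ii) If the controller is smooth, the same holds with a train whose derivatives of every order are bounded.*

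*Proof:* See Appendix C.

The initial state may depend on $\theta$, so no initialization avoids the bound. The next result covers controllers that only aim for a small error.

**Theorem 4** (Error Floor). *Consider a networked controller of order $n\le M/2$, and let $R\ge1$. Suppose that each $\theta\in\Theta_0$ has an initial state from which every train gives $\sup_t\|z\|\le R$ and $\limsup_{t\to\infty}\|y-y^*\|\le\varepsilon$. Then*

$$\varepsilon\ge\frac{c}{R\,L_R^{2\ell^2}},$$

*where $c>0$ depends only on $m,N,q,\ell$.*

*Proof:* See Appendix C.

With so few states, the worst-case error can approach zero only if the gain or the size of the state grows without bound.

### B. Control Law

Fix a rate $\alpha>0$. Robot 1 runs the prediction-correction flow of [1], [3] on a virtual output $\bar y\in\mathbb R^m$:

$$\dot{\bar y}=-\nabla^2f_0(\bar y,t)^{-1}\big[\alpha\nabla f_0(\bar y,t)+\partial_t\nabla f_0(\bar y,t)\big]. \tag{11}$$

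Let $w_l=\bar y^{(l)}$. For $l\le q$, robot 1 can compute $w_l$ by differentiating (11). When $q<\ell$, these derivatives are too few for the relay of Example #1. We supplement them with a Taylor expansion of $f_1$ around the predicted path

$$\Pi_t(s)=\sum_{l=0}^{q-1}w_l(t)\frac{s^l}{l!}.$$

For $|\gamma|\ge1$ and $j\ge0$, define

$$c_{\gamma,j}(t)=\partial_\eta^\gamma\partial_s^j\,f_1\big(\Pi_t(s)+\eta,\;t+s\big)\Big|_{\eta=0,\,s=0}. \tag{12}$$

The plan departs from the prediction by $O(s^q)$, so one derivative in space should count as $q$ derivatives in time. Accordingly, give $w_l$ the weight $l$ and $c_{\gamma,j}$ the weight $q(|\gamma|-1)+j$. Let $T_K(t)$ list those $w_l$ with $l<q$, and those $c_{\gamma,j}$, whose weight is at most $K$. Then

$$\dim T_K=m\min(K+1,q)+\sum_{a=0}^{\lfloor K/q\rfloor}\binom{m+a}{a+1}(K-qa+1). \tag{13}$$

**Lemma 5** (Weighted Time Differentiation). *Under Assumption 1, each $T_K$ is bounded along (11), and*

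$$w_q=W(T_q,t),\qquad \dot T_K=\Phi_K(T_{K+1},t).$$

*The maps $W$ and $\Phi_K$ are fixed, globally defined smooth functions of their first argument and of the derivatives of $\nabla f_c$ of order at most $q$ at $(w_0,t)$. On bounded sets they are bounded and Lipschitz in the first argument, uniformly in $t$.*

*Proof:* See Appendix D.

Every robot can therefore evaluate $W$ and $\Phi_K$. Each robot $i\ne1$ chooses a *parent*, an in-neighbor at distance $d_i-1$ from robot 1. Every robot $i$ stores an estimate $X_i$ of $T_{\ell-d_i-1}$ and reads an estimate $S_i$ of $T_{\ell-d_i}$. For robot 1, $S_1=T_\ell$ is computed directly. For any other robot, $S_i$ is the estimate stored by its parent. The update is

$$\dot X_i=\Phi_{\ell-d_i-1}(S_i,t)+2\alpha(\pi S_i-X_i), \tag{14}$$

where $\pi$ deletes the entries of weight $\ell-d_i$.

Since $\ell-d_i\ge r_i$, the signal $S_i$ provides estimates $\hat w_{l,i}$ of block $i$ of $w_l$ for all $l\le r_i$. These are entries of $S_i$ when $l<q$, and come from $W$ when $l=q$. The input is

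$$v_i=\hat w_{r_i,i}+\sum_{l=0}^{r_i-1}\binom{r_i}{l}(2\alpha)^{r_i-l}\big(\hat w_{l,i}-y_i^{(l)}\big). \tag{15}$$

**Theorem 6** (Control Law for Networked Teams). *Equations (11), (14) and (15) define a smooth networked controller of order at most $3N\ell\binom{m+p}{p}$. Under Assumption 1, from every initial state, the state and inputs are bounded and*

$$\|y(t)-y^*(t)\|\le Ce^{-\alpha t},$$

*where $C$ depends on the objective and the initial state.*

*Proof:* See Appendix E.

### C. Minimal Order

**Theorem 7** (Minimal Order). *The solution of Problem 1 satisfies*

$$\frac1{2N}\binom{m+p}{p}\le n^*\le3N\ell\binom{m+p}{p},\qquad p=\Big\lceil\frac{\ell}{q}\Big\rceil. \tag{16}$$

*In particular, consider a line with robot 1 at one end. Let all robots have a fixed output dimension and a fixed relative degree $k$, and let $N\to\infty$.*

*(i) If $q=k$, then $n^*=e^{\Theta(N)}$.*

*(ii) For scalar outputs and $q=k=1$, $n^*=\Theta(4^N/\sqrt N)$.*

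*(iii) If $q$ varies with $N$, then $n^*$ is polynomially bounded in $N$ if and only if $q=\Omega(N)$.*

*Proof:* See Appendix F.

## V. Numerical Examples

We evaluate the bounds for two teams.

### A. A Single Link

Take two robots of relative degree $k$, with $q=k$ as in [1]. Then $\ell=k+1$ and $p=2$. For fixed $k$, (16) gives $n^*=\Theta(m^2)$. One communication link already changes the order from linear to quadratic in the number of outputs.

### B. A Convoy

Take twenty planar double integrators on a line, so that $m=40$ and $\ell=21$. The centralized closed loop of [1] has order $80$. The table gives the lower bound (4) and the order of our controller, computed from (13) and rounded to two digits.

| $q$ | $p$ | Necessary order | Order of our controller |
|---|---|---|---|
| 2 | 11 | $1.5\times10^{10}$ | $1.2\times10^{11}$ |
| 3 | 7 | $1.5\times10^{7}$ | $5.5\times10^{8}$ |
| 7 | 3 | $1.6\times10^{3}$ | $4.2\times10^{5}$ |
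| 21 | 1 | $80$ (the plant alone) | $1.9\times10^{4}$ |

In this example, knowing the jerk of the targets as well as their acceleration reduces the minimal order by a factor of more than 25.

## VI. Conclusion

We determined, up to a polynomial factor, the order needed for exact implicit trajectory planning when one term of the objective is private to one robot. The answer depends on the ratio of $\ell$, the number of integrations between the private term and the farthest output, to $q$, the number of available time derivatives of the common term. With the derivatives used in [1], the order is exponential on a line.

The lower bound concerns time-invariant, locally Lipschitz controllers with bounded states. It does not apply to sliding modes, growing gains or instantaneous relaying. Two questions remain open: (i) the minimal order when the private term contains only pairwise couplings, and (ii) a matching controller when several robots hold private terms.

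## Appendix

### A. Proof of Lemma 1

Write $\Delta$ for the difference between unprimed and primed quantities. Put

$$A=\|\Delta z(0)\|+h\|\Delta y\|_\tau,\qquad a_d=\max_{j:\,d_j\ge d}\|\Delta z_j\|_\tau.$$

Integrating (8) gives $a_0\le A+ha_0+h\|\Delta\theta\|$, and hence $a_0\le2A+2h\|\Delta\theta\|$.

If $d_j\ge d\ge1$, then $j\neq1$ and every member of $\mathcal N_j$ is at distance at least $d-1$ from robot 1. Thus $a_d\le A+ha_{d-1}$. Since $h\le\frac12$, induction gives

$$a_d\le2A+2h^{d+1}\|\Delta\theta\|.$$

With $d=d_{i_*}$, this bounds $\|\Delta y_{i_*}^{(r_{i_*}-1)}\|_\tau$. Because $\tau\le h$, we also have

$$\|\Delta y_{i_*}^{(l-1)}\|_\tau\le A+h\|\Delta y_{i_*}^{(l)}\|_\tau,\qquad 1\le l<r_{i_*}.$$

Continuing the induction through these $r_{i_*}-1$ steps yields $\|\Delta y_{i_*}\|_\tau\le2A+2h^\ell\|\Delta\theta\|$. ∎

### B. Proof of Lemma 2

Let $\delta=\|\zeta-\zeta'\|$ and $\rho=(\kappa\tau^q)^{p-1}$. Since $q(p-1)\le\ell-1$, we have $\rho\ge\kappa^{p-1}\tau^{\ell-1}$. The choice of $\tau$ in (10) therefore gives

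$$h\le c_0/8,\qquad h^\ell=c_1\tau^{\ell-1}\le c_0\rho/8.$$

Choose $u\in\mathcal U$ attaining the maximum in (9) for $\Delta\theta$, and apply $\beta_u$ to both systems. The polynomial $\nabla(\Delta\theta)$ is homogeneous of degree $p-1$. By (6) and readiness,

$$\|\Delta y_{i_*}\|_\tau\ge c_0\rho\|\Delta\theta\|-2\varepsilon,\qquad \|\Delta y\|_\tau\le\rho\|\Delta\theta\|+2\varepsilon.$$

Substituting in Lemma 1 gives

$$\tfrac12c_0\rho\|\Delta\theta\|\le2\delta+3\varepsilon.$$

Finally, $\frac12c_0\rho\ge4c_1\tau^{\ell-1}\ge4c_1^\ell L_R^{-\ell^2}$. ∎

### C. Proof of Theorems 3 and 4

*Step 1: a common state bound.* Fix $\theta$ and an initial state from which every train gives a bounded solution. We claim that there are an integer $R$ and a finite string of pulses such that $\|z\|\le R$ for every train beginning with that string.

Suppose not. By causality, any finite string can then be extended to a longer finite string along which $\|z\|$ exceeds any given integer. Doing this successively for $1,2,\dots$ produces a single train with an unbounded solution, a contradiction.

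*Step 2: a ready state.* Suppose that such a bound $R$ and string are given, and that every train has $\limsup\|y-y^*\|\le\varepsilon$. Continue the string as follows. At each integer time $t$, append the test pulse that produces the largest maximum error on $[t,t+1]$. Call this error $E_t$. The result is a train, so $\limsup E_t\le\varepsilon$.

Every test pulse is a permitted continuation at time $t$. By time invariance, $z(t)$ is therefore $(R,E_t)$-ready. Take a subsequence along which $z(t)\to\zeta$. For each test pulse, the corresponding solutions stay in the ball of radius $R$. By Gronwall's inequality, they converge uniformly on $[0,1]$ to the solution starting at $\zeta$. Hence $\zeta$ is $(R,\varepsilon)$-ready.

*Step 3: volume.* Let $\Theta(R,\varepsilon)$ be the set of parameters that have an $(R,\varepsilon)$-ready state, where $0<\varepsilon\le1$. Cover the ball of radius $R$ in $\mathbb R^n$ by at most $(3R/\varepsilon)^n$ balls of radius $\varepsilon$. By Lemma 2, the parameters with a ready state in any one of these balls form a set of diameter at most $3c_1^{-\ell}L_R^{\ell^2}\varepsilon$. For $n<M$, the outer Lebesgue measure therefore satisfies

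$$\operatorname{vol}\Theta(R,\varepsilon)\le C'R^nL_R^{\ell^2M}\varepsilon^{M-n}, \tag{17}$$

where $C'$ depends only on $m,N,q,\ell$.

*Theorem 3(i).* Suppose that $\theta$ has an initial state from which every train gives a bounded solution and a vanishing error. By Steps 1 and 2, $\theta$ has an $(R,0)$-ready state for some integer $R$. For each $R$, letting $\varepsilon\to0$ in (17) shows that such parameters form a null set. Their union over $R$ is also null.

*Theorem 4.* We may assume $\varepsilon\le1$, and $\varepsilon=0$ is excluded by Theorem 3(i). Step 2, with the empty string, gives $\Theta(R,\varepsilon)=\Theta_0$. By (17),

$$\varepsilon^{M-n}\ge cR^{-n}L_R^{-\ell^2M}$$

for some $c\in(0,1]$ depending only on $m,N,q,\ell$. The claim follows from $n/(M-n)\le1$ and $M/(M-n)\le2$.

*Theorem 3(ii).* Call a train *regular* if each of its derivatives is bounded. Suppose that $\theta$ has an initial state from which every regular train gives a bounded solution and a vanishing error. Let $\mathcal P_R$ be the set of pulses whose derivatives up to order $q+R$ have norm at most $1$.

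There are an integer $R$ and a finite string such that every finite continuation by pulses in $\mathcal P_R$ keeps $\|z\|\le R$. Otherwise we could repeat the construction of Step 1, using pulses from $\mathcal P_R$ at stage $R$. This would give a regular train with an unbounded solution.

For a pulse $\beta$, consider the solutions on $[0,1]$ from a fixed state $\zeta$ under the inputs $\sigma\beta$. Define

$$Z_i=(\partial_\sigma^lz_i|_{\sigma=0})_{0\le l<p},\qquad Y=(\partial_\sigma^ly|_{\sigma=0})_{0\le l<p}.$$

Differentiating (7) shows that $Z$ solves a smooth system of the same form, with output $Y$ and initial state $(\zeta,0,\dots,0)$. It has the same graph and relative degrees, and $\theta$ still enters only at robot 1.

Suppose that the solution at $\sigma=0$ stays in the ball of radius $R$. Each higher derivative in $\sigma$ then solves a linear equation with bounded coefficients, forced by the lower derivatives and by $\beta^{[q]}$. Hence $\|Z\|\le R'$ on $[0,1]$, where $R'$ is independent of $\theta$, $\zeta$ and $\beta$. Define the test pulses (10) using the constant in (8) for the $Z$-system on this larger ball. Then choose $\sigma_0\in(0,1]$ so that every $\sigma_0\beta_u$ lies in $\mathcal P_R$.

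Apply Step 2 to the original system, with the compact family $\{\sigma\beta_u:0\le\sigma\le\sigma_0,\ u\in\mathcal U\}$ in place of the test pulses. The resulting train is regular. We obtain a state $\zeta_\theta$ from which every member of the family is tracked exactly, inside the ball of radius $R$. By (6),

$$y=\sigma\beta_u+\sigma^{p-1}\nabla\theta(\beta_u),\qquad 0\le\sigma\le\sigma_0.$$

For two parameters with the same $R$, the only possibly nonzero component of $\Delta Y$ is therefore $(p-1)!\,\nabla(\Delta\theta)(\beta_u)$. The proof of Lemma 2, applied to $Z$ with $\varepsilon=0$, gives

$$\|\theta-\theta'\|\le C_R\|\zeta_\theta-\zeta_{\theta'}\|.$$

These parameters form a Lipschitz image of a subset of $\mathbb R^n$, which is null because $n<M$. Taking the union over $R$ completes the proof. ∎

### D. Proof of Lemma 5

Along (11), the gradient $g(t)=\nabla f_0(\bar y(t),t)$ satisfies $\dot g=-\alpha g$. Strong convexity gives

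$$\|\bar y-y^*\|\le\|g(0)\|e^{-\alpha t},\qquad \|\bar y\|\le\|g(t)\|+\|\nabla f_0(0,t)\|. \tag{18}$$

Thus $\bar y$ exists for all time and is bounded.

Let $H=\nabla^2f_0(\bar y,t)$. For $1\le l\le q$, the vector $w_l$ is a polynomial in $H^{-1}$ and in the derivatives of $\nabla f_0$ of order at most $l$. Each $c_{\gamma,j}$ is a polynomial in $w_1,\dots,w_{q-1}$ and in derivatives of $\nabla f_1$. By Assumption 1, all of these are bounded.

Since $\bar y(t+s)=\Pi_t(s)+w_qs^q/q!+o(s^q)$, comparing coefficients of $s^q$ in $g(t+s)=e^{-\alpha s}g(t)$ yields

$$w_q=H^{-1}\Big[(-\alpha)^qg-\partial_s^q\nabla f_0(\Pi_t(s),t+s)\big|_{s=0}\Big]. \tag{19}$$

The private term enters (19) only through $c_{e_\nu,0}$, $c_{e_\nu+e_{\nu'},0}$ and $c_{e_\nu,q}$, whose weights are $0$, $q$ and $q$. The common term contributes polynomials in $w_1,\dots,w_{q-1}$ and in the derivatives of $\nabla f_c$ of order at most $q$ at $(w_0,t)$. This defines $W$.

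To make $W$ globally smooth, replace $H^{-1}$ by $\vartheta(\det H)\operatorname{adj}H$, where $\vartheta$ is smooth and $\vartheta(x)=1/x$ for $x\ge1$. This changes nothing when $H\succeq I$. We use the same replacement in all of robot 1's computations.

Next, let $F=f_1(\Pi_t(s)+\eta,t+s)$. The identity $\partial_t\Pi_t=\partial_s\Pi_t+w_qs^{q-1}/(q-1)!$ gives

$$\partial_tF=\partial_sF+\frac{s^{q-1}}{(q-1)!}\,w_q^T\nabla_\eta F.$$

Applying $\partial_\eta^\gamma\partial_s^j$ at $(\eta,s)=(0,0)$, we obtain

$$\dot c_{\gamma,j}=c_{\gamma,j+1}+\binom{j}{q-1}\sum_{\nu=1}^m(w_q)_\nu\,c_{\gamma+e_\nu,\,j-q+1}, \tag{20}$$

where the sum is absent if $j<q-1$. Every $c$ on the right has weight exactly one more than $c_{\gamma,j}$. Also $\dot w_l=w_{l+1}$.

The vector $w_q$ occurs in $\dot T_K$ only if $K\ge q-1$. In that case $T_{K+1}$ contains $T_q$, and we substitute $w_q=W(T_q,t)$. This defines $\Phi_K$.

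The derivatives of $\nabla f_c$ used here, and their derivatives in $w_0$, involve at most $q$ differentiations in time. Assumption 1 therefore gives the uniform bounds and Lipschitz constants. ∎

### E. Proof of Theorem 6

Robot 1 evaluates derivatives at $\bar y$. Every other robot evaluates derivatives of $\nabla f_c$ at the $w_0$-entry of its parent's state. By Lemma 5, this is a smooth networked controller.

We show by induction on $d_i$ that $S_i-T_{\ell-d_i}=O(e^{-\alpha t})$. The difference is zero for robot 1. If the estimate holds for robot $i$, then $S_i$ is bounded. Equation (14) is linear in $X_i$, so its solution exists for all time. By Lemma 5, the error $\tilde X_i=X_i-T_{\ell-d_i-1}$ satisfies

$$\dot{\tilde X}_i=-2\alpha\tilde X_i+O(e^{-\alpha t}).$$

Hence $\tilde X_i=O(e^{-\alpha t})$, which is the required estimate for the children of $i$.

It follows that every $\hat w_{l,i}$ has error $O(e^{-\alpha t})$. Then (15) gives

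$$\Big(\frac{d}{dt}+2\alpha\Big)^{r_i}(y_i-\bar y_i)=O(e^{-\alpha t}).$$

Thus $y_i-\bar y_i$ and its first $r_i$ derivatives are $O(e^{-\alpha t})$. Together with (18) and the boundedness of $w_0,\dots,w_q$, this proves convergence and boundedness.

Finally, let $B=\binom{m+p}{p}$, so that $B>m$. An entry $c_{\gamma,j}$ of $T_{\ell-1}$ has $|\gamma|\le p$ and $j<\ell$. Hence $\dim T_{\ell-1}\le\ell m+\ell B\le2\ell B$. The plant and $\bar y$ add at most $(\ell+1)m\le N\ell B$ states. The total is at most $3N\ell B$. ∎

### F. Proof of Theorem 7

The upper bound in (16) is Theorem 6, and Theorem 3 gives $n^*\ge M$. Every monomial of degree $p$ involves at least one of the $N$ blocks, and each block occurs in exactly $M$ monomials. Since $p\le N\le m$,

$$M\ge\frac1N\binom{m+p-1}{p}=\frac{m}{N(m+p)}\,B\ge\frac{B}{2N}.$$

On the line, $\ell=N-1+k$ and $m=\Theta(N)$.

(i) Here $p=\Theta(N)$, and $2^p\le B\le2^{m+p}$.

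(ii) Here $m=\ell=p=N$, so $M=\binom{2N-2}{N-1}$. Counting the pairs $(\gamma,j)$ with $|\gamma|+j\le K+1$ gives $\dim T_K\le N+\binom{N+K+2}{N+1}$. Summing over $0\le K<N$ and adding the plant and $\bar y$ yields

$$\binom{2N-2}{N-1}\le n^*\le\binom{2N+2}{N+2}+N^2+2N.$$

Both sides are $\Theta(4^N/\sqrt N)$ by Stirling's formula.

(iii) We have $B\le(m+1)^p$, and $B\ge m^{p_0}/p_0!$ whenever $p\ge p_0$. So $B$ is polynomially bounded exactly when $p$ is bounded, that is, when $q=\Omega(N)$. ∎

## References

[1] T. Zheng, J. W. Simpson-Porco, and E. Mallada, "Implicit trajectory planning for feedback linearizable systems: A time-varying optimization approach," arXiv:1910.00678, 2019.

[2] T. Zheng, J. W. Simpson-Porco, and E. Mallada, "Closed-loop motion planning for differentially flat systems: A time-varying optimization framework," arXiv:2310.13090, 2023.

[3] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Automatic Control*, vol. 63, 2018.

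[4] S. Rahili and W. Ren, "Distributed convex optimization for continuous-time dynamics with time-varying cost functions," arXiv:1507.04878, 2015.

[5] S. Sun and W. Ren, "Distributed continuous-time optimization with time-varying objective functions and inequality constraints," arXiv:2009.02378, 2020.

[6] A.-S. Esteki and S. S. Kia, "Distributed unconstrained optimization with time-varying cost functions," arXiv:2212.09472, 2022.

[7] R. Aldana-López, R. Aragüés, and C. Sagüés, "EDCHO: High order exact dynamic consensus," *Automatica*, vol. 131, 2021.

[8] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv preprint, 2024.

[9] A. S. M. Vamsi and N. Elia, "Optimal distributed controllers realizable over arbitrary networks," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[10] A. Rantzer, "Realizability and internal model control on networks," arXiv:1812.07748, 2018.

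[11] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[12] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of solving a polynomial equation," *SIAM J. Computing*, vol. 20, 1991.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[14] V. M. Zavala and L. T. Biegler, "The advanced-step NMPC controller: Optimality, stability and robustness," *Automatica*, vol. 45, 2009.

[15] H. Hermes, "Nilpotent and high-order approximations of vector field systems," *SIAM Review*, vol. 33, 1991.

[16] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
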